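# Limits to the homogeneity of finite grid-cell modules with round firing fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric for space should be equally precise at all locations and in all directions. Grid cells with densely packed firing fields meet this demand in the limit of infinitely many neurons. How close can $M$ neurons come if their spatial phases and their common tuning shape are chosen freely? We study independent Poisson neurons in $D\ge2$ dimensions, each with radially symmetric, non-overlapping fields. We measure the distortion $\varepsilon$, the largest relative deviation of the Fisher information from a constant multiple of the identity.

We show that the distortion never vanishes. For lattices with a rational Gram matrix in even dimensions, including the hexagonal lattice, the best value of $\log(1/\varepsilon)$ over all phases and shapes is $M^{2/D}$, up to a factor $O(\log^2M)$. For the face-centered cubic lattice and all other close-packed stackings, it lies between constant multiples of $M^{2/3}$ and $M^{3/4}\log^3M$. For arbitrary, possibly aperiodic, arrangements of fields it is $O(M^{2/(D-1)}\log^2M)$. The obstruction is radial symmetry: on the same lattices and stackings, smooth fields that are not round allow zero distortion with finitely many cells.

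## Introduction

A grid cell fires near the nodes of a hexagonal lattice [1]. Cells whose lattices differ only by a shift, called the spatial phase, form a module. Mathis, Stemmler and Herz [2] showed that, for round, non-overlapping fields, the Fisher information (FI) of a module is proportional to the packing ratio. This selects the hexagonal lattice in the plane. In space it selects the face-centered cubic (FCC) lattice, the hexagonal close packing (HCP) and their relatives. Bétermin [3] studied a variant with Gaussian fields.

The calculation in [2] lets the number of cells tend to infinity, so that the resolution becomes homogeneous and isotropic. The simulations in [2] with 200 random phases show strong fluctuations. We ask how much of this inhomogeneity remains in the best possible finite module.

Two lines of earlier work come close to this question. The first proposes that grid cells embed space isometrically, up to scale [4]. When each firing map is a sum of three plane waves, seven cells can achieve this for the Euclidean metric on firing rates [5], but such maps do not consist of round fields. The second comes from approximation theory. Wu [6] showed that compactly supported radial functions of several variables fail the Strang–Fix conditions, which govern exact reproduction of constants by lattice translates. In tomography, Kaiser–Bessel "blobs" on a lattice are tuned to reproduce constants approximately [7]. Their error, in our notation, is of the form $\exp(-cM^{1/D})$.

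Both [6] and [7] place all field centers on one lattice. The phases of a module need not do so, and they offer $DM$ further parameters with which to cancel fluctuations. Our main result limits the distortion for every choice of these parameters. Its core is a statement about diffraction: the Bragg peaks of the combined pattern of fields must occupy many different spheres. An elementary construction shows that the resulting exponent is sharp in even dimensions. In three dimensions a gap remains.

## Model

### Firing fields and modules

Let $D\ge2$ and $M\ge2$. A *round field* of radius $R$ centered at $c$ has firing rate $w\,\Omega(|x-c|)$, where $w>0$ is the peak rate. The tuning shape $\Omega(|x|)$ is nonnegative and twice continuously differentiable, equals one at the origin, and vanishes for $|x|\ge R$.

The field centers of cell $i$ form a *packing* $\mathcal P_i\subset\mathbb R^D$, that is, a set whose points are at least $2R$ apart. A *population* consists of $M$ cells with a common tuning shape. It is a *module* on $\mathcal P$ if $\mathcal P_i=\mathcal P+c_i$ and all fields of cell $i$ have the same peak rate $w_i$. The phases $c_i$ and the rates $w_i$ are arbitrary.

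We call $\mathcal P$ *rational* if finitely many of its translates partition a lattice $\Lambda$ whose Gram matrix is a multiple of an integer matrix. We may then assume that $\mathcal P\subset\Lambda$. We choose the unit of length so that the dual lattice $\Lambda^*$ has an integer Gram matrix $G$.

The hexagonal, square, cubic, body-centered cubic, FCC and $E_8$ lattices are rational. So is every close-packed stacking of hexagonal layers, periodic or not. Indeed, each layer occupies one of three positions, and the stacking together with two translates parallel to the layers fills all three in every layer. The union is the lattice generated by the FCC lattice $\{x\in\mathbb Z^3:x_1+x_2+x_3\text{ even}\}$ and the vector $(2,-1,-1)/3$.

### Fisher information and distortion

For Poisson spiking in a unit time window, a field of unit peak rate at the origin contributes the FI matrix

$$
\mathbf A(x)=F(|x|)\,\frac{xx^T}{|x|^2},\qquad F=\frac{\Omega'^2}{\Omega},
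$$

with $F=0$ where $\Omega=0$. The profile $F$ is bounded. For independent neurons, the population FI is the sum over all fields,

$$
\mathbf J(x)=\sum_{i=1}^M\sum_{c\in\mathcal P_i}w_{i,c}\,\mathbf A(x-c).
$$

Using the operator norm, we define the *distortion* as

$$
\varepsilon=\inf_{\lambda>0}\ \sup_{x\in\mathbb R^D}\|\lambda\mathbf J(x)-\mathbf I\|.
$$

It vanishes exactly when the Cramér–Rao bound is the same finite number at every location and in every direction.

Throughout, $c$ and $C$ also denote positive constants that may change from line to line, and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$.

## Results

### Fisher information and Bragg peaks

To bound the distortion from below, we may assume that $\|\lambda\mathbf J-\mathbf I\|\le\varepsilon\le1/2$ everywhere for some $\lambda$. Normalize $F(|x|)$ to be a probability density. Taking traces gives

$$
|F*\mu-1|\le\varepsilon, \tag{1}
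$$

where $\mu$ is a positive measure on the field centers. Our lower bounds use only Eq. (1).

Write $\hat F(\xi)=h(|\xi|)$. The function $h$ is even and entire, with $h(0)=1$ and $|h(z)|\le e^{2\pi R|z|}$. Such a function cannot be very small at many points.

**Lemma 1.** *There is a constant $C_1\ge1$, depending only on an upper bound for $R$, such that for every $T\ge2$ the set*

$$
Z_T=\{t\in[0,T]:|h(t)|<T^{-C_1T}\}
$$

*contains at most $C_1T$ points whose mutual distances are at least $1/(2T)$.*

The proof is given in the Methods.

Now consider a module on a rational packing, and scale the rates so that $\sum_iw_i=1$. Its structure factor is

$$
S(\xi)=\sum_{i=1}^Mw_i\,e^{-2\pi i\xi\cdot c_i}.
$$

For $\xi\in\Lambda^*$, the average of $(F*\mu)(x)e^{-2\pi i\xi\cdot x}$ over large balls converges to $S(\xi)h(|\xi|)$ times the mean of $F*\mu$. That mean is at least $1/2$, so Eq. (1) gives

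$$
|S(\xi)\,h(|\xi|)|\le2\varepsilon\qquad(\xi\in\Lambda^*\setminus\{0\}). \tag{2}
$$

Thus every Bragg peak must be suppressed either by the phases or by the tuning shape. The tuning shape acts on a whole sphere of peaks at once.

For given $T\ge2$, call $\xi\in\Lambda^*$ *bright* if $0<|\xi|\le T$ and $|S(\xi)|\ge T^{-D}$. Let $N(T)$ be the number of distinct lengths of bright vectors. Squared lengths are integers, so these lengths are at least $1/(2T)$ apart. Lemma 1 and Eq. (2) yield

$$
N(T)>C_1T\quad\Longrightarrow\quad\log(1/\varepsilon)\le CT\log T. \tag{3}
$$

### Distortion for arbitrary phases

Our main result holds for all tuning shapes, phases and peak rates.

**Theorem 1.** *Consider $M\ge2$ cells with round fields of a common shape.*

*(a) If $D$ is even, every module on a rational packing satisfies*
$$\log(1/\varepsilon)\le CM^{2/D}\log^2M.$$

*(b) If $D=3$, every module on a rational packing satisfies*
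$$\log(1/\varepsilon)\le CM^{3/4}\log^3M.$$

*(c) For every $D\ge2$, every population satisfies*
$$\log(1/\varepsilon)\le CM^{2/(D-1)}\log^2M.$$

*In (a) and (b), $C$ depends only on the packing. In (c), it depends only on $D$.*

In the other direction, the exponent $2/D$ can be reached with almost no change in the tuning shape or the mean resolution.

**Theorem 2.** *Let $\mathcal P$ be a rational packing in dimension $D\ge2$. Let $\Omega_0$ be a non-increasing tuning shape such that $\sqrt{\Omega_0(|x|)}$ is smooth, for instance a bump function from [2]. For every $\eta>0$ there is $c>0$ such that, for all large $M$, some module on $\mathcal P$ with at most $M$ cells, unit peak rates and a smooth non-increasing shape $\Omega$ has the following properties:*

- *$\sup|\Omega-\Omega_0|\le\eta$;*
- *its mean FI per neuron is within a factor $1\pm\eta$ of that for $\Omega_0$;*
- *$\log(1/\varepsilon)\ge cM^{2/D}$, and $\log(1/\varepsilon)\ge cM\sqrt{\log M}$ if $D=2$.*

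The construction is given in the Methods. Let $\varepsilon_M$ be the infimum of the distortion over all modules on a given packing with at most $M$ cells. For large $M$, the two theorems give:

| Packing | $\log(1/\varepsilon_M)$ is at least | $\log(1/\varepsilon_M)$ is at most |
|---|---|---|
| Hexagonal or square | $cM\sqrt{\log M}$ | $CM\log^2M$ |
| FCC, HCP, other close-packed stackings | $cM^{2/3}$ | $CM^{3/4}\log^3M$ |
| Rational, $D\ge4$ even | $cM^{2/D}$ | $CM^{2/D}\log^2M$ |

### Grid cells in two and other even dimensions

We prove Theorem 1(a) by showing that, for even $D$ and any phases,

$$
N(T)\ge\frac{c\,T^2}{M^{2/D}\log T}\qquad\text{whenever }T\ge CM^{2/D}. \tag{4}
$$

The idea is that each suitable prime forces a bright sphere of its own.

Let $p\equiv1\pmod{8\det G}$ be prime. By quadratic reciprocity, $-1$ and $\det G$ are nonzero squares modulo $p$. The form $|\xi|^2$ on $\Lambda^*/p\Lambda^*$ is therefore equivalent to a sum of $D$ squares. In these coordinates it vanishes on the span of the $D/2$ vectors $e_{2l-1}+\sqrt{-1}\,e_{2l}$. The preimage of this span is a sublattice $\Gamma_p\subset\Lambda^*$ of index $p^{D/2}$, in which every squared length is divisible by $p$.

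A ball of radius $Cp^{1/2}M^{1/D}$ contains more than $Mp^{D/2}$ points of $\Lambda^*$. Hence it contains distinct points $\xi_0,\dots,\xi_M$ from one coset of $\Gamma_p$.

The matrix $\big(S(\xi_k-\xi_l)\big)_{k,l}$ has size $M+1$ and is a sum of $M$ matrices of rank at most one. It is singular, and so it is not strictly diagonally dominant. Its diagonal entries equal one, so some other entry has modulus at least $1/M$. We obtain $\xi\in\Lambda^*$ with

$$
|S(\xi)|\ge1/M,\qquad|\xi|^2=pj,\qquad j\in\mathbb Z,\quad 1\le j\le Y:=C'M^{2/D}.
$$

Set $X=T^2/(2Y)$ and let $p$ range over $(X,2X]$. If the constant $C$ in Eq. (4) is large, then $X>Y$ and all the vectors just found are bright. Different primes give different lengths, because $pj=p'j'$ would force $p$ to divide $j'<p$. By the prime number theorem for arithmetic progressions, there are at least $cX/\log X$ admissible primes. This proves Eq. (4).

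For $T=CM^{2/D}\log M$ with $C$ large, Eq. (4) gives $N(T)>C_1T$. Eq. (3) then proves Theorem 1(a). ∎

### Grid cells in three dimensions

In three dimensions, the corresponding sublattices have index $p^2$ rather than $p^{3/2}$, and the preceding argument is no longer sharp. We instead transfer the module to the finite space $\mathbb F_p^3$ and study distances there.

Let $p$ be an odd prime and $Q^*$ a nondegenerate quadratic form on $\mathbb F_p^3$. An affine plane is *isotropic* if its normal vector $v$ with respect to $Q^*$ satisfies $Q^*(v)=0$. All norms below refer to counting measure.

**Lemma 2.** *Let $f$ be a probability distribution on $\mathbb F_p^3$ that gives every isotropic plane mass at most $2/p$. Let $\nu$ be the distribution of $Q^*(x-y)$ for independent $x,y$ drawn from $f$. Then, with an absolute constant $C$,*

$$
\|\nu\|_2^2\le C\,(\|f\|_2+1/p)\log p.
$$

The Methods derive this from Rudnev's point–plane incidence theorem [8].

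To prove Theorem 1(b), take $T=C_2M^{3/4}\log^2M$ with $C_2$ large. By Eq. (3), it suffices to derive a contradiction from $N:=N(T)\le C_1T$. Unnumbered constants do not depend on $C_2$.

*Choice of the prime.* Put $X=8C_1T\log T$. The interval $(X,2X]$ contains more than $C_1T$ primes. A bright squared length is at most $T^2$, so at most one of these primes divides it. We can thus choose $p\in(X,2X]$ dividing no bright squared length. Since $T$ is large, $p\nmid2\det G$ and $p\ge4(N+1)$.

*Transfer to $\mathbb F_p^3$.* Identify $\Lambda^*$ with $\mathbb Z^3$, with squared length $Q(k)=k^TGk$. Let $Q^*(x)=x^TG^{-1}x$ modulo $p$, and write $e_p(s)=e^{2\pi is/p}$. Choose $n=\lfloor cT\rfloor$, with $c\le1$, so that $Q\le T^2$ on the cube $[-n,n]^3$. This cube embeds in $\mathbb F_p^3$. Define

$$
f(x)=p^{-3}\sum_{k\in\mathbb Z^3}\psi(k)S(k)e_p(k\cdot x),\qquad\psi(k)=\prod_{l=1}^3\Big(1-\frac{|k_l|}{n}\Big)_+.
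$$

Then $f$ is a mixture of $M$ sampled Fejér kernels with weights $w_i$, and hence a probability distribution. Its transform $\hat f(k)=\sum_xf(x)e_p(-k\cdot x)$ equals $\psi S$ on the cube and vanishes elsewhere. Dropping the nonnegative cross terms between kernels gives

$$
u^2:=\|f\|_2^2\ge p^{-3}\sum_iw_i^2\sum_k\psi(k)^2\ge\frac{c}{M\log^3T}. \tag{5}
$$

In particular, $u\ge1/p$.

By the choice of $p$, we have $|\hat f(k)|\le T^{-3}$ whenever $k\ne0$ and $Q(k)=0$ modulo $p$. An isotropic plane has an equation $k\cdot x=b$ with such a $k$. Its mass is

$$
\frac1p\sum_{t\in\mathbb F_p}\hat f(tk)e_p(tb)\le\frac1p+T^{-3}\le\frac2p,
$$

so Lemma 2 applies.

*Spectral mass on spheres.* For $s\in\mathbb F_p$, let

$$
\sigma(s)=p^{-3}\sum_{k\in\mathbb F_p^3:\,Q(k)=s}|\hat f(k)|^2.
$$

The total mass of $\sigma$ is $u^2$. All but at most $T^{-6}\le u^2/10$ of it lies on the residue zero and the residues of the bright squared lengths. By Cauchy–Schwarz,

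$$
\|\sigma\|_2^2\ge\frac{0.81\,u^4}{N+1}\ge\frac{3u^4}{p}. \tag{6}
$$

For $t\ne0$, completing the square and evaluating the Gauss sum, as in [9], gives

$$
\Big|\sum_s\sigma(s)e_p(ts)\Big|=p^{-3/2}\Big|\sum_r\nu(r)\,e_p\big(-r/(4t)\big)\Big|.
$$

Parseval's identity therefore implies

$$
\|\sigma\|_2^2\le\frac{u^4}{p}+\frac{\|\nu\|_2^2}{p^3}. \tag{7}
$$

Eqs. (6) and (7), Lemma 2 and $u\ge1/p$ yield $u^3p^2\le C\log p$. With Eq. (5), this becomes $T\le CM^{3/4}(\log T)^{7/4}$. That is false when $C_2$ is large, which proves Theorem 1(b). ∎

### Irregular arrangements and other field shapes

Grid fields recorded in three dimensions, in bats and in rats, do not form a global lattice [10, 11]. Theorem 1(c) needs no such order. Each cell may have its own packing, and each field its own peak rate. The proof, given in the Methods, replaces Bragg peaks by a test function centered where the fields are most concentrated.

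Even fields of different sizes and profiles cannot remove the distortion. Giving up radial symmetry can.

**Proposition 3.** *Let $D\ge2$.*

*(a) Consider a nonempty family of round fields with individual radii, shapes and peak rates, such that each bounded set meets only finitely many of their balls. Then $\operatorname{tr}\mathbf J$ is not constant.*

*(b) On every rational packing there is a finite module with $\varepsilon=0$ whose common field is smooth and supported in the ball of radius $R$, but is not radially symmetric.*

In (b), a field contributes $\mathbf A=\nabla\Omega\,\nabla\Omega^T/\Omega$. Both parts are proved in the Methods.

## Discussion

The packing ratio determines the mean resolution of a module [2]. Theorem 2 shows that homogeneity need not compete with it. With random phases, the FI at a given location has relative fluctuations of order $M^{-1/2}$. With ordered phases and a slightly adjusted tuning shape, the distortion of a hexagonal module falls faster than exponentially in $M$. This requires precise tuning, and we do not claim that real modules operate near the limit.

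Theorem 1 shows how little more can be gained from the phases. In even dimensions, no choice of phases and peak rates improves $\log(1/\varepsilon)$ by more than a factor $O(\log^2M)$ over phases that simply refine the lattice.

Eq. (4) resembles Erdős's problem on distinct distances, where a planar grid is likewise optimal up to logarithmic factors [12]. Theorems on distinct distances do not apply directly, because we have no large point set all of whose differences are known to be bright. The rank argument behind Eq. (4) is a standard device for power sums; compare [13, Ch. 5]. Here it is applied to a family of sublattices whose short vectors have disjoint sets of lengths.

We have not determined the exponent in three dimensions, where it lies between $2/3$ and $3/4$, nor in higher odd dimensions. The question is related to $L^p$ bounds for Laplace eigenfunctions on tori [14]. It also remains open whether an aperiodic population can exceed the exponent $2/D$.

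## Methods

### Small values of the transformed profile

We prove Lemma 1. Let $m=\lceil4\pi RT\rceil+1$, and let $t_1,\dots,t_m\in(0,T]$ be at least $1/(2T)$ apart. The numbers $s_k=t_k^2$ are at least $1/(4T^2)$ apart.

The function $h(\sqrt s)$ is entire. Hermite's interpolation formula at $s=0$ reads

$$
1=\sum_kh(t_k)\prod_{l\ne k}\frac{s_l}{s_l-s_k}+\frac1{2\pi i}\oint_{|s|=4T^2}\frac{h(\sqrt s)}{s}\prod_k\frac{s_k}{s_k-s}\,ds.
$$

The integral term has modulus at most $e^{4\pi RT}3^{-m}\le1/3$. Hence

$$
m(4T^4)^m\max_k|h(t_k)|\ge2/3.
$$

For large $C_1$, we have $m\le C_1T$ and some $t_k$ lies outside $Z_T$. ∎

### Distances modulo a prime

We prove Lemma 2. Rudnev's theorem [8] states the following. Given $a\le p^2$ points and $b\ge a$ planes in $\mathbb F_p^3$, with $p$ odd and at most $k$ of the points on any line, the number of incidences is at most $C(\sqrt a+k)b$.

If $a>p^2$, split the points into at most $2a/p^2$ sets of size at most $p^2$ and use $k\le p$. Thus, for $a$ points and at most $b$ planes, where $a\le b\le p^3$, the number of incidences is at most

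$$
C(\sqrt a+k+a/p)\,b. \tag{8}
$$

Let $u=\|f\|_2$. For sets $A$ and $B$, let $\nu_{A,B}$ be the part of $\nu$ that comes from $x\in A$ and $y\in B$.

*Decomposition.* For $0\le i\le4\log_2p$, put $E_i=\{2^{-i-1}<f\le2^{-i}\}$. Then $2^{-i}|E_i|^{1/2}\le2u$. The points outside these sets have total mass at most $1/p$.

As long as some line contains more than $|E_i|^{1/2}$ remaining points of $E_i$, remove those points. This uses at most $|E_i|^{1/2}$ lines. It leaves a set $A_i$ with at most $|E_i|^{1/2}$ points on any line. Let $U$ be the complement of $\bigcup_iA_i$. Then

$$
\nu\le2\nu_{\mathbb F_p^3,U}+\sum_{i,l}\nu_{A_i,A_l}.
$$

*The removed points.* Fix $r$. A sphere $\{y:Q^*(x-y)=r\}$ either meets a line in at most two points or contains it. Intersections of the first kind contribute at most $\sum_i2\cdot2^{-i}|E_i|^{1/2}\le Cu\log p$ to $\nu_{\mathbb F_p^3,U}(r)$.

If the sphere contains the line $y_0+\mathbb F_pv$, then $Q^*(v)=0$ and $x-y_0$ is orthogonal to $v$. So $x$ lies in an isotropic plane determined by the line. The removed sets are disjoint, so these cases contribute at most $2/p$ in total. Since $\nu_{\mathbb F_p^3,U}$ has mass at most one,

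$$
\|\nu_{\mathbb F_p^3,U}\|_2^2\le\|\nu_{\mathbb F_p^3,U}\|_\infty\le Cu\log p+3/p.
$$

*The remaining points.* Let $A=A_i$ and $B=A_l$ be nonempty. By symmetry, assume $|A|\le|B|$. Cauchy–Schwarz gives

$$
\|\nu_{A,B}\|_2^2\le f(A)\sum_{y\in B}f(y)\sum_{y'\in B}f(y')\,f(A\cap\Pi_{y,y'}),
$$

where $\Pi_{y,y'}=\{x:Q^*(x-y)=Q^*(x-y')\}$. Fix $y$ and split the inner sum into three parts.

- The term $y'=y$ equals $f(y)f(A)\le2f(B)f(A)/|A|\le2uf(B)$.
- If $y'\ne y$ and $Q^*(y'-y)=0$, then $\Pi_{y,y'}$ is an isotropic plane. These terms total at most $2f(B)/p$.
- Otherwise $y'$ is the reflection of $y$ in the plane $\Pi_{y,y'}$, so these planes are distinct. By Eq. (8), the terms total at most
$$C\,2^{-i-l}\big(|E_i|^{1/2}+|A|/p\big)|B|\le C(u+1/p)f(B).$$

Therefore $\|\nu_{A,B}\|_2\le Cf(A)^{1/2}f(B)(u+1/p)^{1/2}$. Sum over all pairs, using $\sum_if(A_i)\le1$ and $\sum_if(A_i)^{1/2}\le C\sqrt{\log p}$. This proves Lemma 2. ∎

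### Populations without lattice structure

We prove Theorem 1(c). Rescale so that $R=1$, and put $\alpha=(D-1)/2$. As in Mattila's estimates for spherical averages [15], we compare the concentration of $\mu$ with the decay $|x|^{-\alpha}$ of a spherical wave.

*Choice of a ball.* Integrating Eq. (1) over balls gives

$$
\mu(B(x,\rho))\le C\rho^D\quad(\rho\ge1),\qquad\mu(B(0,2))\ge c.
$$

The ball $B(0,2)$ contains at most $CM$ centers, so $\mu$ has an atom of mass at least $c/M$. Set

$$
T_0=C_4M^{1/\alpha}\log M,\qquad W=C_3\log T_0,\qquad\Theta=\sup_{x,\ 1/T_0\le r\le1}\frac{\mu(B(x,r))}{r^\alpha}.
$$

We will choose $C_3$ large, and then $C_4$ large. Unnumbered constants depend only on $D$. The atom shows that $\Theta\ge cT_0^\alpha/M=c(C_4\log M)^\alpha$. So, for fixed $C_3$,

$$
\Theta/W^\alpha\to\infty\quad\text{as }C_4\to\infty,\text{ uniformly in }M\ge2. \tag{9}
$$

After a translation, there is $T\in[1,T_0]$ with $\mu(B(0,1/T))\ge\frac12\Theta T^{-\alpha}$. This mass is at most $C$. Hence $T^\alpha\ge c\Theta$, and by Eq. (9) we may assume $T\ge W\ge2$.

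Fix a radial Schwartz function $\Phi\ge0$ such that $\Phi\ge1$ on the unit ball and $\hat\Phi$ is supported in the unit ball. For $K(x)=\Phi(Tx)$,

$$
\int K\,d\mu\ge\tfrac12\Theta T^{-\alpha}. \tag{10}
$$

*Splitting the test function.* By Lemma 1, the set $Z_T$ is covered by at most $C_1T$ intervals of length $1/T\le1/W$. Mollification therefore provides a smooth function $\chi:\mathbb R\to[0,1]$ such that:

- $\chi=1$ within distance $1/W$ of $Z_T\cup\{0\}$;
- the support of $\chi$ has measure at most $CT/W$;
- $|\chi^{(l)}|\le CW^l$ for $l\le2D$.

Write $K=K_1+K_2$, where $\hat K_1(\xi)=\chi(|\xi|)\hat K(\xi)$.

The mean of $e^{2\pi i\xi\cdot x}$ over the sphere $|\xi|=t$ has modulus at most $C(1+t|x|)^{-\alpha}$. For $t\le T$, this is at most $C(T/t)^\alpha(1+T|x|)^{-\alpha}$. For $l\le D$, the radial function $\Delta^l\hat K_1$ is bounded by $CT^{-D}W^{2l}$. It is supported on radii in $[0,T]\cap\operatorname{supp}\chi$. Fourier inversion in polar coordinates, with $l=0$ and $l=D$, gives

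$$
|K_1(x)|\le\frac CW\,(1+T|x|)^{-\alpha}(1+|x|/W)^{-2D}.
$$

Integrate this bound over dyadic shells. The ball of radius $1/T$, and each of the $O(\log T_0)$ shells between radii $1/T$ and $1$, contribute at most $C\Theta T^{-\alpha}/W$. The shells beyond radius one contribute at most $CT^{-\alpha}W^{D-\alpha-1}=CT^{-\alpha}W^\alpha$ in total. By the choice of $C_3$ and Eq. (9),

$$
\int|K_1|\,d\mu\le CT^{-\alpha}\big(\Theta/C_3+W^\alpha\big)\le\tfrac14\Theta T^{-\alpha}. \tag{11}
$$

*Using homogeneity.* On the support of $\hat K_2$ we have $1/W\le|\xi|\le T$ and $|h(|\xi|)|\ge T^{-C_1T}$. Hence $K_2=g*F$, where $\hat g=\hat K_2/h$ is smooth, compactly supported and zero at the origin.

On the real line, $|h^{(l)}|\le(2\pi)^l$. So the derivatives of $\hat g$ up to order $D+1$ are at most $T^{CT}$, and $\|g\|_1\le T^{CT}$. Since $\int g=0$, Eq. (1) gives

$$
\Big|\int K_2\,d\mu\Big|=\big|\big(g*(F*\mu-1)\big)(0)\big|\le\varepsilon T^{CT}.
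$$

Together with Eqs. (10) and (11), this yields $\varepsilon T^{CT}\ge\frac14\Theta T^{-\alpha}\ge c/M$. Thus $\log(1/\varepsilon)\le CT_0\log T_0$, which proves Theorem 1(c). ∎

### Construction of nearly homogeneous modules

We prove Theorem 2. In blob design, one places a zero of the Fourier transform on the first reciprocal shell [7]. We place double zeros on many shells.

*Fourier transform of the FI.* Write $\mathbf A(x)=\varphi(|x|)xx^T$, so that $\varphi=\Omega'^2/(r^2\Omega)$. Regard $\varphi$ as a radial function on $\mathbb R^{D+2}$, and let $H(t)$ be its Fourier transform there, normalized by $H(0)=1$.

The derivative of the $D$-dimensional radial transform of $\varphi$ is a constant multiple of $tH(t)$. This follows from the Bessel identity $(z^{-s}J_s)'=-z^{-s}J_{s+1}$. Multiplication by $xx^T$ corresponds to taking a Hessian, so

$$
\hat{\mathbf A}(\xi)=\beta\Big(H(t)\,\mathbf I+tH'(t)\,\frac{\xi\xi^T}{t^2}\Big),\qquad t=|\xi|,
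$$

where $\beta\mathbf I=\int\mathbf A$.

*Phases.* Suppose that $M_0$ translates of $\mathcal P$ partition $\Lambda$, and put $q=\lfloor(M/M_0)^{1/D}\rfloor$. Choose $M_0q^D$ phases so that the translates of $\mathcal P$ partition $\Lambda/q$. For smooth $\varphi$, Poisson summation gives

$$
\varepsilon\le\sum_{\xi\in q\Lambda^*\setminus\{0\}}\big(|H(|\xi|)|+|\xi|\,|H'(|\xi|)|\big). \tag{12}
$$

*Placing the zeros.* Let $t_1<t_2<\dots$ be the distinct nonzero lengths in $\Lambda^*$. Put $\ell(t)=1$ for $D\ge3$ and $\ell(t)=\sqrt{\log t}$ for $D=2$. For $t\ge2$, the number of $t_k\le t$ is at most $Ct^2/\ell(t)$. For $D\ge3$, this holds because the $t_k^2$ are integers. For $D=2$, it follows from Bernays's theorem that a positive definite integral binary form takes $O(x/\sqrt{\log x})$ values up to $x$; see [16, Eq. (2.3)]. Partial summation gives $\sum_{t_k\le a}1/t_k\le Ca/\ell(a)$.

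Let $j(t)$ be the Fourier transform of the uniform probability measure on the unit sphere of $\mathbb R^{D+2}$. Let $z$ be its first positive zero, and let $\kappa=\sup_{t\ge z}|j(t)|<1$. Fix a small $\delta>0$ and put

$$
a=c_0\,q\,\ell(q),\qquad m=\lfloor c_0\,qa\rfloor.
$$

Let $\gamma$ be the convolution of uniform probability measures on the following centered spheres in $\mathbb R^{D+2}$:

- one sphere of radius $z/(qt_k)$ for each $t_k\le a$;
- $m$ spheres of radius $z/(qa)$.

For large $q$, the radii sum to at most $Cc_0$, and we choose $c_0$ so that this is at most $\delta$. The transform $\hat\gamma$ vanishes at $qt_k$ whenever $t_k\le a$. Moreover, $|\hat\gamma(t)|\le\kappa^m$ for $t\ge qa$.

*The tuning shape.* Contract $\Omega_0$ by the factor $1-3\delta/R$, and let $\varphi_\delta$ be the corresponding smooth profile. Define $\varphi=\varphi_\delta*\gamma*\gamma$ in $\mathbb R^{D+2}$. This function is smooth, radial, nonnegative and supported within radius $R-\delta$.

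Its normalized transform is $H=H_\delta\hat\gamma^2$, where $H_\delta$ is a Schwartz function independent of $q$. All terms with $|\xi|\le qa$ in Eq. (12) vanish. Since $|\hat\gamma'|\le2\pi\delta$, the other terms sum to at most $C\kappa^m$. Here $m$ is of order $q^2\ell(q)$, which is the required rate.

To obtain a smooth tuning shape, add to $\varphi$ a positive multiple of $\exp(-1/(R^2-r^2))$ on $r<R$. Take the multiple so small that the bound on $\varepsilon$ at most doubles and $\varphi$ changes by at most $\delta$. Then $\sqrt\varphi$ is smooth and even. Define

$$
\sqrt{\Omega(r)}=\frac12\int_r^Rs\sqrt{\varphi(s)}\,ds\qquad(0\le r\le R).
$$

This gives a smooth, non-increasing shape with profile $\varphi$.

As $\delta\to0$, the function $\varphi$ converges to the profile of $\Omega_0$, uniformly in $r$ and in the admissible $q$. Hence $\Omega\to\Omega_0$ uniformly, and $\int\mathbf A$ converges to its value for $\Omega_0$. Dividing by $\Omega(0)$, which tends to one, leaves the distortion unchanged. A sufficiently small $\delta$ proves Theorem 2. ∎

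### Exact homogeneity

*Proof of Proposition 3(a).* We use analytic wave front sets, as in uniqueness theorems for circular means [17]. Merge concentric fields, and suppose that $\sum_kF_k(|x-c_k|)$ is constant, where each $F_k\ge0$ is nonzero. Let $r_1$ be the outer radius of the support of $F_1$. Only finitely many other fields meet the sphere $|x-c_1|=r_1$. Since $D\ge2$, some point $x$ of this sphere lies on no line joining $c_1$ to one of their centers.

Each term is annihilated by the infinitesimal rotations about its center. The analytic wave front set of a solution of a homogeneous linear equation with analytic coefficients lies in the characteristic set [18, Theorem 8.6.1]. So, at $x$, the $k$th term can be singular only in the directions $\pm(x-c_k)$.

The first term is a constant minus the others, and their possible singular directions differ from its own. It is therefore analytic near $x$. It vanishes outside the sphere, so it vanishes near $x$. This contradicts the definition of $r_1$. ∎

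*Proof of Proposition 3(b).* On the unit sphere of $\ell^2(\mathbb Z)$, join consecutive basis vectors $e_k$ by quarter circles. Round off each corner smoothly inside the spherical triangle $e_{k-1}e_ke_{k+1}$, in the same way for every $k$. The result is a smooth, shift-invariant curve with nonnegative coordinates. By varying the rounding, its length per period can be given any value in some open interval.

Gram–Schmidt orthogonalization over $\mathbb Q$ shows that $\Lambda$ lies in a rectangular lattice. By subdividing each axis, we make its spacings $d_1,\dots,d_D$ arbitrarily small and their ratios arbitrarily close to one. We can then choose $D$ curves as above, with period lengths $vd_1,\dots,vd_D$ for a common $v>0$.

Traverse the $l$th curve at speed $v$, and let $a_l(t)$ be its zeroth coordinate. This smooth function may be taken to be supported in $(-2d_l,2d_l)$, and

$$
\sum_ka_l(t-kd_l)^2=1,\qquad\sum_ka_l'(t-kd_l)^2=v^2.
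$$

Differentiating the first identity gives $\sum_k(a_la_l')(t-kd_l)=0$.

Put $\sqrt{\Omega(x)}=\prod_la_l(x_l)$. For small spacings, this field is supported in the ball of radius $R$. Choose finitely many phases so that the translates of $\mathcal P$ partition the rectangular lattice. Since $\mathbf A=4\nabla\sqrt\Omega\,\nabla\sqrt\Omega^{\,T}$, the three identities give $\mathbf J(x)=4v^2\mathbf I$ for every $x$. By part (a), the field is not round. ∎
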